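# A discrete Hessian with a maximum principle on a stencil independent of the anisotropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Howard's algorithm is known to converge when the matrices of all policies have nonnegative inverses. For second order equations this is usually ensured by schemes of positive type, whose stencils must widen as the anisotropy grows. We show that nonnegativity of the inverses imposes no such restriction. Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded $C^2$ domain, and let $q\ge2$ and $\Lambda\ge1$. On Cartesian grids of step $h\le(C\Lambda^k)^{-1}$, with $k=k(d,q)$, we construct a linear discrete Hessian $D_h^2$ of consistency order $q-1$. For every coefficient field with $I\le a(x)\le\Lambda I$, the Dirichlet matrix of $-a(x):D_h^2$ has a nonnegative inverse. The stencil radius is at most $C_dq$ grid steps, *independently of $\Lambda$*. For uniformly elliptic Bellman and Isaacs equations, we obtain a discrete comparison principle, global convergence of policy iteration, and order $q-1$ on smooth solutions. With a vanishing viscosity term, the same stencil gives convergent schemes for discounted, Lipschitz, degenerate elliptic equations that satisfy a strong comparison principle. The weights vary from node to node, and our bound on them grows polynomially in $\Lambda$. The constants are too large for practical use.

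**Key words.** Howard's algorithm, monotone matrices, discrete maximum principle, wide stencils, Bellman and Isaacs equations

**AMS subject classifications.** 65N06, 65N12, 35J60, 49M25

## 1. Introduction

The purpose of this paper is to decide whether a consistent finite difference scheme for

$$F(x,u,\nabla u,D^2u)=0\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega \tag{1.1}$$

needs a wide stencil in order to satisfy a comparison principle. When (1.1) is a Bellman equation, the discrete problem has the form

$$\min_{\alpha\in\mathcal A^N}\big(B(\alpha)u-f(\alpha)\big)=0. \tag{1.2}$$

Bokanowski, Maroso, and Zidani [5] proved that Howard's algorithm for (1.2) converges globally and superlinearly, and gave a globally convergent extension to max-min problems. Apart from compactness and continuity, their only assumption is

**(H1)** every matrix $B(\alpha)$ is *monotone*, that is, invertible with $B(\alpha)^{-1}\ge0$.

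This assumption also gives the discrete comparison principle. It says nothing about the signs of the entries of $B(\alpha)$.

In practice, (H1) is obtained from schemes of *positive type*, whose off-diagonal entries are nonpositive. These schemes converge by the theorem of Barles and Souganidis [1], but they have two known limitations. Their order of consistency is at most two [20]. More seriously, Motzkin and Wasow [19] showed that no fixed stencil carries a consistent scheme of positive type for all elliptic operators; see Kocan [14] for quantitative results. This is the reason for wide-stencil and semi-Lagrangian methods [6, 9, 15].

Several approaches relax the sign condition. Smears and Süli [21] use the Cordes condition. Filtered schemes [11] stay close to an underlying scheme of positive type. Feng and Lewis [10] stabilize a narrow stencil by a higher order difference and analyze it through a generalized notion of monotonicity.

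Closer to the present work, Bramble and Hubbard [7] and Lorenz [17] proved that certain high order matrices are monotone by means of products of M-matrices; see also Li and Zhang [16]. Recently, Basti and Camilli [2] used inverse positivity on patches, uniformly in the policy, and verified it for a one-dimensional $Q^2$ scheme for Isaacs equations. Xu, Wu, and Zhang [22] obtained stability of recovered Hessians under the hypothesis that the assembled matrix is monotone. These works leave open whether the Motzkin–Wasow obstruction applies to (H1) itself.

In the first part of the paper (sections 2–4), we prove that it does not. Fix a bounded $C^2$ domain, a degree $q\ge2$, and an ellipticity ratio $\Lambda$. For $h\le(C\Lambda^k)^{-1}$, Theorem 3.1 provides linear difference operators $D_h$ and $D_h^2$, exact at every interior node on polynomials of degree $q$, such that

$$-a(x):D_h^2+b(x)\cdot D_h+c(x)$$

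has a monotone Dirichlet matrix whenever $I\le a\le\Lambda I$, $|b|\le\Lambda$, and $0\le c\le\Lambda$. No regularity of the coefficients is needed. The stencil radius is at most $C_dq$, whatever $\Lambda$ is. Up to the factor $C_d$, this is the radius that consistency alone requires.

The same operators serve for all these coefficients, so (1.1) is discretized by substituting them into $F$. For schemes of positive type, such a Hessian does not exist on any stencil once $\Lambda>(d+1)/(d-1)$ (Proposition 2.1).

The proof constructs one local change of unknowns that turns all the matrices into M-matrices. The principle of such a factorization comes from [7, 17] and from the matrices introduced by Mangasarian [18], now called hidden Z-matrices. Here the change of unknowns is used to transmit information over many grid steps through short links.

In the second part (section 5), we apply the construction to uniformly elliptic equations, to discounted degenerate equations, and to Howard's algorithm. In the degenerate case we add a vanishing viscosity, and the order obtained is positive but small. Convergence to nonsmooth solutions is proved under the usual comparison assumptions on (1.1).

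These are existence results. The operators are not translation invariant, their weights are very large, and we report no numerical tests.

## 2. Notations and preliminaries

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded $C^2$ domain, and let $\varrho$ be the signed distance to $\partial\Omega$, positive inside. The *interior nodes* are

$$\Omega_h=\{x\in h\mathbb Z^d:\ \varrho(x)\ge h\}.$$

The *boundary nodes* form a maximal subset $\Gamma_h\subset\partial\Omega$ with mutual distances at least $h/2$. Thus every point of $\partial\Omega$ is within $h/2$ of $\Gamma_h$. Grid functions are defined on $\Omega_h\cup\Gamma_h$, and $\|\cdot\|$ denotes the maximum norm and the associated operator norms. A linear operator has *radius* $R$ if its value at a node $x$ involves only nodes $y$ with $|y-x|\le Rh$.

We write $\mathcal P$ for the polynomials of total degree at most $q$, and $\mathcal S_\Lambda$ for the symmetric matrices with $I\le a\le\Lambda I$. A triple $(a,b,c)$ is *$\Lambda$-admissible* if

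$$a\in\mathcal S_\Lambda,\qquad |b|\le\Lambda,\qquad 0\le c\le\Lambda .$$

Let $D_h$ and $D_h^2$ be linear operators that map grid functions to vector fields and symmetric matrix fields on $\Omega_h$. Given coefficient fields on $\Omega_h$, we define $B=B(a,b,c)$ by

$$Bu=-a:D_h^2u+b\cdot D_hu+cu\ \text{ on }\Omega_h,\qquad Bu=u\ \text{ on }\Gamma_h. \tag{2.1}$$

A matrix is *stochastic* if it is nonnegative with row sums equal to one. If $M$ has nonpositive off-diagonal entries and $MV>0$ for some $V>0$, then $M$ is a nonsingular M-matrix and $M^{-1}\ge0$ [3, Chapter 6].

Two elementary facts delimit what can be expected. Restrictions of the first kind are familiar from probabilistic schemes; see [13].

**Proposition 2.1.** *Let $D_h^2$ be exact on quadratic polynomials, with any stencil. If $B(a,0,0)$ has nonpositive off-diagonal entries for all $a\in\mathcal S_\Lambda$, then $\Lambda\le(d+1)/(d-1)$.*

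*Proof.* At an interior node, write $D_h^2u(x)=\sum_{\xi\ne0}W_\xi\,(u(x+\xi)-u(x))$. Exactness gives $\sum_\xi(\xi^TY\xi)W_\xi=2Y$ for symmetric $Y$. Taking $Y=I$ gives $\sum|\xi|^2\operatorname{tr}W_\xi=2d$. Taking the trace of the linear map in $Y$ gives $\sum\xi^TW_\xi\xi=d(d+1)$.

Now use $a:W_\xi\ge0$ with $a=\Lambda I-(\Lambda-1)\xi\xi^T/|\xi|^2$. Multiplying by $|\xi|^2$ and summing, we get $2d\Lambda\ge(\Lambda-1)d(d+1)$. □

**Proposition 2.2.** *Let $D_h^2$ be exact on quadratic polynomials, with any stencil, and let $h$ be small. If $B(a,0,0)$ is monotone for all constant $a\in\mathcal S_\Lambda$, then $\Lambda\le C(\Omega)h^{-2}$.*

*Proof.* Choose a node $x_0$ with $\varrho(x_0)\ge1/C$. The unit vectors $e$ for which the line $x_0+\mathbb Re$ passes within $\eta h$ of a given boundary node have measure at most $C(\eta h)^{d-1}$. There are $O(h^{1-d})$ boundary nodes. Hence, for a small $\eta=\eta(\Omega)$, some such line stays at distance at least $\eta h$ from $\Gamma_h$.

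Let $a=I+(\Lambda-1)ee^T$, let $G\ge0$ be row $x_0$ of $B^{-1}$, and let $T=\sum_{\Omega_h}G$. Every quadratic $P$ satisfies

$$P(x_0)=\sum_{y\in\Gamma_h}G(y)P(y)-T\,a:D^2P.$$

Taking $P=1$ gives $\sum_{\Gamma_h}G=1$. Taking $P=(e\cdot(x-x_0))^2$ gives $2\Lambda T\le(\operatorname{diam}\Omega)^2$. The squared distance to the line gives $\eta^2h^2\le2(d-1)T$. □

## 3. Monotone operators on a fixed stencil

The main result is the following.

**Theorem 3.1.** *Let $d\ge2$, $q\ge2$, and let $\Omega$ be a bounded $C^2$ domain. There exist $R=R(d,q)\le C_dq$, $k=k(d,q)\ge1$, and $C_0=C_0(d,q,\Omega)$ with the following property. Let $\Lambda\ge1$, $H=C_0\Lambda^k$, and $0<h\le1/H$. Then there are linear operators $D_h$, $D_h^2$ and an invertible matrix $K$ such that:*

(i) *$D_h$ and $D_h^2$ have radius $R$ and are exact on $\mathcal P$ at every interior node. Moreover, $\|D_h\|\le Hh^{-1}$ and $\|D_h^2\|\le Hh^{-2}$.*

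(ii) *For all coefficient fields that are $\Lambda$-admissible at each interior node, the matrix (2.1) is monotone, and*

$$\|B^{-1}\|\le2\exp\big((1+\max|b|)\operatorname{diam}\Omega\big).$$

(iii) *For all these fields, $BK^{-1}$ is a nonsingular M-matrix. The matrix $K^{-1}$ is stochastic, and $\|K\|\le H$. Both $K$ and $K^{-1}$ have radius $R$ and have identity rows at the boundary nodes.*

By (i) and Taylor's formula, for $2\le j\le q$ and $0<\sigma\le1$,

$$\|D_h\varphi-\nabla\varphi\|+\|D_h^2\varphi-D^2\varphi\|\le CHh^{j+\sigma-2}\|\varphi\|_{C^{j,\sigma}(\mathbb R^d)} . \tag{3.1}$$

Thus the order of consistency is $q-1$, up to the boundary.

*Remark 3.2.* The linear growth of $R$ in $q$ is necessary. At a node far from the boundary, taken as the origin, the polynomial $x_1\prod_{|i|\le R}(x_1-ih)$ vanishes on the stencil but has a nonzero Hessian. Hence $q\le2R+1$. By Proposition 2.2, a power-type restriction on $h$ in terms of $\Lambda$ is also necessary. We do not know whether the weights can be bounded by $Ch^{-2}$ with $C$ independent of $\Lambda$.

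We now describe the mechanism. A *pseudo-point* is a linear form $\lambda$ on $\mathcal P$ with $\lambda(1)=1$. An example is $\delta_x(P)=P(x)$. If $K1=1$, each row of $K$ defines a pseudo-point $\lambda_y(P)=(KP)(y)$. We shall arrange that, at each interior node $x$, the form $P\mapsto a:D^2P(x)$ is a positive combination of the forms $\lambda_y-\lambda_x$ with $y$ near $x$.

For $K=I$, this is what Motzkin and Wasow ruled out. The first lemma shows that a local $K$ with $K^{-1}\ge0$ can place *arbitrary* pseudo-points at some of the nodes.

Let $n=\dim\mathcal P-1$, and let $J_zP\in\mathbb R^n$ list the partial derivatives of $P$ at $z$ of orders $1$ to $q$. A form $\zeta$ that vanishes on constants can be written $\zeta=\xi\cdot J_z$, and we set $|\zeta|_z=|\xi|$. These norms are uniformly equivalent for points $z$ at bounded distance from each other. The *mean* of a pseudo-point is the vector of its values on the coordinate functions.

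**Lemma 3.3.** *Let $m\ge3$ and $S\ge1$ be integers with $(m-2)^d\ge2(q+1)^d+S$. The cube $\{0,\dots,m-1\}^d$ contains $S$ nodes, called slots, with the following property. For any pseudo-points $\lambda_w$ assigned to the slots, there is an invertible matrix $K$ on the cube such that:*

(a) *$K^{-1}$ is stochastic, and $\|K\|\le C(1+\max_w|\lambda_w-\delta_w|_w)$ with $C=C(d,q,m)$;*

(b) *$(KP)(w)=\lambda_w(P)$ for all slots $w$ and all $P\in\mathcal P$;*

(c) *the row of any other node $x$ does not depend on the $\lambda_w$, and its mean lies within $m\sqrt d$ of $x$;*

(d) *the corners of the cube are not slots, and their rows are identity rows.*

The proof is given in Appendix A. The second lemma, proved in Appendix B, is a quantitative form of Hopf's lemma for polynomials.

**Lemma 3.4.** *There are $C$ and $k_0\ge1$, depending on $d$ and $q$, such that the following holds for $\Lambda\ge1$ and $0<t\le\Lambda^{-k_0}/C$. If $|\nu|=1$, $P\in\mathcal P$, $P(0)=0$, and $|J_0P|=1$, then at least one of these statements is true:*

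(a) *at some $x$ with $|x-\nu|\le1-t$, we have $a:D^2P(x)\ge t$ for all $a\in\mathcal S_\Lambda$;*

(b) *at some $x$ with $|x-\nu|\le1-t$, we have $P(x)\le-t$;*

(c) *$\nu\cdot\nabla P(0)\ge t$.*

The third lemma says that $n$ short chords of a sphere can generate almost a half-space. Having exactly $n$ generators is what will make the weights linear in $a$.

**Lemma 3.5.** *For $t>0$ small enough, depending on $n$, there is a subset $W$ of the unit sphere of $\mathbb R^n$ that contains $\pm e_1,\dots,\pm e_n$ and has at most $Ct^{-18n}$ elements, with the following property. Each $\omega\in W$ has successors $\omega_1,\dots,\omega_n\in W$ such that any vectors $v_i$ with $|v_i-(\omega_i-\omega)|\le t^{18}$ form a basis. In this basis:*

(a) *the coordinates of any $\xi$ are bounded in absolute value by $Ct^{-12}|\xi|$;*

(b) *if $-\xi\cdot\omega\ge t^5|\xi|$, then all coordinates of $\xi$ are at least $-\xi\cdot\omega$.*

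*Proof.* Set $\gamma=t^6$ and $\gamma'=1-\sqrt{1-\gamma^2}\in[\gamma^2/2,\gamma^2]$. Let $W$ be a $\gamma^3$-net of the stated size containing the vectors $\pm e_i$. Given $\omega$, let $f_1,\dots,f_n$ be the vertices of a regular simplex inscribed in the unit sphere of $\omega^\perp$. Choose $\omega_i\in W$ within $\gamma^3$ of the unit vector $(1-\gamma')\omega+\gamma f_i$.

Let $T$ be the matrix with columns $\gamma f_i-\gamma'\omega$. Write $\xi=-\sigma\omega+\sum_ic_if_i$, with $\sum_i c_i=0$ and $|c_i|\le C|\xi|$. Then

$$(T^{-1}\xi)_i=\frac{\sigma}{n\gamma'}+\frac{c_i}{\gamma}.$$

Hence $\|T^{-1}\|\le C\gamma^{-2}$. If $\sigma\ge t^5|\xi|$, each of these coordinates equals $(1+O(t))\sigma/(n\gamma')$.

The matrix with columns $v_i$ is $T+O(\gamma^3)$, so its inverse is $(I+O(\gamma))T^{-1}$. Both assertions follow. □

## 4. Proof of Theorem 3.1

We first build a graph of pseudo-points at a scale much larger than $h$. We then lay it out on the grid so that the number of pseudo-points stored in each small box does not depend on $\Lambda$.

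### 4.1. Scales

Set

$$C_1=3+2\sqrt d,\qquad S=4n+2+2n(2C_1+3)^d .$$

Let $m$ be the least integer allowed by Lemma 3.3, and set $r=m\sqrt d$ and $R=6r$. Since $n\le(q+1)^d$, we have $R\le C_dq$. These numbers do not depend on $\Lambda$.

From now on, $C$ denotes constants that depend only on $d,q,\Omega$. Let $t=\Lambda^{-k_0}/C_2$, where $C_2$ is a large constant of this kind. Then $\Lambda\le1/t$, and every smallness condition on $t$ below is met by enlarging $C_2$. A quantity is *moderate* if it is bounded by $t^{-j}$ for some $j=j(d,q)$. Set

$$s=t^{3d+18n+6},\qquad\kappa=s^{d+1},\qquad\ell=h/s,$$

and assume $h\le s^3$, so that $\ell\le s^2$.

Until section 4.5, we take $\ell$ as the unit of length. The grid step is then $s$, and $|D^2\varrho|\le C\ell$ on $\{|\varrho|\le15\}$. Hence, for $x_0\in\overline\Omega$ with $\varrho(x_0)\le10$, the unit vector $\nu(x_0)=\nabla\varrho(x_0)$ satisfies

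$$|\varrho(x)-\varrho(x_0)-\nu(x_0)\cdot(x-x_0)|\le s\qquad\text{for }|x-x_0|\le5. \tag{4.1}$$

If $\varrho(x_0)>10$, let $\nu(x_0)$ be any unit vector. The lower bounds on $\varrho$ that we deduce from (4.1) are trivial in that case.

### 4.2. A graph of pseudo-points

The *centers* are the points $z\in t^3\mathbb Z^d$ with $\varrho(z)\ge2t^3$. Every $x\in\overline\Omega$ is within $C_1t^3$ of a center: round $x+(3+\sqrt d)t^3\nu(x)$ to the lattice and use (4.1).

A *state* is a pair $j=(z,\omega)$, where $z$ is a center and $\omega\in W$. We attach to it the pseudo-point

$$\lambda^j=\delta_z+t^5\,\omega\cdot J_z$$

and the polynomial $P_j\in\mathcal P$ defined by $P_j(z)=0$ and $J_zP_j=-\omega$. Note that a form $\xi\cdot J_z$ takes the value $-\xi\cdot\omega$ on $P_j$.

Each state has a *site* $\hat x_j$, with $|\hat x_j-z|\le2$ and $\varrho(\hat x_j)\ge t^3$, such that one of the following holds:

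$$a:D^2P_j(x)\ge t/2\quad\text{for all }a\in\mathcal S_\Lambda\text{ and }|x-\hat x_j|\le2t^5, \tag{4.2}$$

$$P_j(x)\le-t^4/4\quad\text{for all }|x-\hat x_j|\le2t^5. \tag{4.3}$$

To see this, apply Lemma 3.4 with origin $z$ and $\nu=\nu(z)$. In cases (a) and (b), take the point given by the lemma. In case (c), take $\hat x_j=z-t^3\nu$, where $P_j\le-t^4+Ct^6$. The bound on $\varrho(\hat x_j)$ follows from (4.1) in the first two cases, and from the Lipschitz property of $\varrho$ in the third. A displacement of $2t^5$ changes $P_j$ by at most $Ct^5$, and $a:D^2P_j$ by at most $Ct^4$.

The graph has the states and the centers as vertices. The site of a center is the center itself. The directed edges are

$$(z,\omega)\to(z,\omega_i),\qquad z\to(z,\pm e_i),\qquad i=1,\dots,n.$$

Every vertex has at most $2n$ outgoing edges.

### 4.3. Layout on the grid

The *boxes* are the closed cubes $s\big(m\mathbf i+[-\frac12,m-\frac12]^d\big)$ with index $\mathbf i\in\mathbb Z^d$. They have diameter $rs$, and they partition the lattice into cubes of $m^d$ points.

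**Placing the vertices.** To each vertex $v$ we assign a box $Q_v$ whose midpoint $p_v$ is within $t^5$ of the site of $v$. We require the following separation: if two distinct vertices have sites at distance at most $20$, their boxes differ in the first index and also in the last index.

A greedy choice achieves this. Along the direction $(1,\dots,1)$, each vertex has at least $t^5/(Cs)=t^{-3d-18n-1}/C$ candidate boxes. It competes with at most $Ct^{-3d-18n}$ other vertices, and each of them excludes at most two candidates.

**Drawing the edges.** We draw each edge with one bend, a standard device in orthogonal graph drawing. Consider an edge $v\to w$ belonging to the center $z$. Let $p'$ have the first coordinate of $p_v$ and the other coordinates of $p_w$, and let $p''=p_v+p_w-p'$.

The polygonal paths $p_vp'p_w$ and $p_vp''p_w$ lie within distance $3$ of $z$. For any affine function, its value at one of $p',p''$ is at least the smaller of its values at $p_v,p_w$. By (4.1), one of the two paths therefore lies in

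$$\{\varrho\ge t^3-t^5-2s\}\subset\{\varrho\ge3rs\}.$$

We choose that path. Since $d\ge2$, each of its points shares its first or its last coordinate with $p_v$ or with $p_w$.

For a center $z$, let $\Sigma_z$ be the union of the segments $[z,x]$ with $|x-z|\le C_1t^3$ and $\varrho(x)\ge(3r+2)s$. It contains $p_z$, and it lies in $\{\varrho\ge3rs\}$ by (4.1).

For a state $j=(z,\omega)$, let $T_j$ be the union of

- the point $p_j$,
- the paths of all edges that end at $j$,
- the set $\Sigma_z$, if $\omega$ is one of the vectors $\pm e_i$.

The set $T_j$ is path connected. Let $\mathcal G_j$ be the family of boxes that meet it. This family is connected for the relation of touching and has at most $Cs^{-d}$ members. All its boxes lie in $\{\varrho\ge2rs\}$.

**Lemma 4.1.** *Each box belongs to at most $S$ of the families $\mathcal G_j$.*

*Proof.* Suppose a box $Q$ meets the path of an edge. Then $Q$ shares its first or last index with $Q_v$ for an endpoint $v$ of that edge, and the site of $v$ is within $6$ of the midpoint of $Q$. By the separation property, at most two vertices $v$ can occur for a given $Q$. The edge ends at such a vertex or at one of its at most $2n$ out-neighbors. This accounts for at most $4n+2$ states.

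In addition, $Q$ meets $\Sigma_z$ for at most $(2C_1+3)^d$ centers, and each of these accounts for $2n$ states. □

**Definition of $K$.** By Lemma 4.1, we can give each state $j$ its own slot in every box of $\mathcal G_j$. Choose a spanning tree of $\mathcal G_j$ rooted at $Q_j$. The slot of $j$ in $Q_j$ is called its *root*, and receives the pseudo-point $\lambda^j$.

Any other slot $w$ of $j$ is called a *relay*. If $w^+$ is the slot of $j$ in the parent box, we set

$$\lambda_w=(1-\kappa)\lambda_{w^+}+\kappa\,\delta_w . \tag{4.4}$$

Since $|\delta_w-\lambda^j|_z\le C$ and the tree has depth at most $Cs^{-d}$, every slot $w$ of $j$ satisfies

$$|\lambda_w-\lambda^j|_z\le C\kappa s^{-d}=Cs\le t^{23}. \tag{4.5}$$

Unassigned slots $w$ receive $\delta_w$. We apply Lemma 3.3 in each box that belongs to some $\mathcal G_j$, and use identity rows at all other nodes. This defines a block diagonal matrix $K$ with stochastic inverse. Passing to lattice units multiplies the norms of forms by at most $s^{-q}$, so $\|K\|$ is moderate.

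For every node $y$, we now write $\lambda_y(P)=(KP)(y)$. We have $|\lambda_y-\delta_y|_y\le C$.

### 4.4. The weights

For an interior node $x$, let $N(x)$ be the set of nodes $y\ne x$ with $|y-x|\le5rs$, and put $v_y=\lambda_y-\lambda_x$. Both $\operatorname{Card}N(x)$ and $|v_y|_x$ are bounded by $C$.

**Lemma 4.2.** *If the interior node $x$ is not a root, then*

$$\min_{y\in N(x)}v_y(P)\le-\kappa s^2|J_xP|\qquad\text{for all }P\in\mathcal P. \tag{4.6}$$

*Proof.* We may assume $|J_xP|=1$. Let $\lambda=\delta_x$ if $x$ is a relay, and $\lambda=\lambda_x$ otherwise. By Lemma 3.3(c), the mean $\bar x$ of $\lambda$ satisfies $|\bar x-x|\le rs$ and $\varrho(\bar x)\ge s$. Moreover,

$$\lambda(P)=P(x)+\nabla P(x)\cdot(\bar x-x)+O(s^2).$$

We claim that some node $y$ with $|y-x|\le5rs$ satisfies

$$\lambda_y(P)\le\lambda(P)-s^2. \tag{4.7}$$

*Case 1: $|\nabla P(x)|\ge t^3$.* Let $e=-\nabla P(x)/|\nabla P(x)|$ and $x'=\bar x+(r+2)se$. Consider the union of the segment $[\bar x+se,x']$ and the closed ball of radius $(r+1)s$ about $x'$. This set is connected, meets $\overline\Omega$, and lies in the half-space $\{y:\ e\cdot(y-\bar x)\ge s\}$.

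If it meets $\partial\Omega$, let $y$ be a boundary node within $s/2$ of an intersection point. Otherwise it lies in $\Omega$, so a box containing $x'$ lies in $\{\varrho\ge s\}$. In that case let $y$ be a corner node of this box.

Either way, $\lambda_y=\delta_y$, $|y-x|\le(3r+4)s$, and $e\cdot(y-\bar x)\ge s/2$. Hence

$$\lambda_y(P)-\lambda(P)\le-t^3s/2+Cs^2\le-s^2.$$

*Case 2: $|\nabla P(x)|<t^3$.* The point $x'=x+(3r+2)s\,\nu(x)$ satisfies $\varrho(x')\ge(3r+2)s$, so it belongs to $\Sigma_z$ for some center $z$. A box containing $x'$ thus has a slot for each of the states $(z,\pm e_i)$. These slots are within $(4r+2)s$ of $x$.

Since $|z-x|\le Ct^3$, we have $P(z)\le P(x)+Ct^6$. One of the vectors $\pm e_i$ has scalar product at most $-1/C$ with $J_zP$. By (4.5), the corresponding slot $y$ satisfies

$$\lambda_y(P)\le P(x)+Ct^6-t^5/C+Cs .$$

As $\lambda(P)\ge P(x)-Cs$, this proves (4.7).

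If $x$ is not a relay, (4.7) gives (4.6). If $x$ is a relay, then $x^+\in N(x)$, and (4.4) gives

$$(1-\kappa)v_{x^+}(P)+\kappa\,(\lambda_y-\lambda_x)(P)=\kappa\,(\lambda_y-\delta_x)(P)\le-\kappa s^2 .$$

This implies (4.6), including when $y=x$. □

Write $\zeta_a$ for the form $P\mapsto a:D^2P(x)$.

**Lemma 4.3.** *For each interior node $x$, there are linear functions $\pi_y(\zeta)$ and $\mu_y(a)$, $y\in N(x)$, with moderate norms, such that*

$$\sum_y\pi_y(\zeta)\,v_y=\zeta,\qquad\sum_y\mu_y(a)\,v_y=\zeta_a \tag{4.8}$$

*for all forms $\zeta$ vanishing on constants and all symmetric $a$. Moreover, $\mu_y(a)\ge\tau>0$ for all $a\in\mathcal S_\Lambda$, where $1/\tau$ is moderate.*

*Proof.* Suppose first that the $\pi_y$ have been found, together with a relation

$$\sum_y\rho_yv_y=0,\qquad\rho_y\ge1\ \text{ and moderate}. \tag{4.9}$$

Then we can take $\mu_y(a)=\pi_y(\zeta_a)+A\rho_y\operatorname{tr}a$, with $A$ moderate and large enough. We distinguish three cases.

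*The node $x$ is not a root.* By (4.6) and separation of convex sets, the convex hull of the $v_y$ contains the ball of radius $\kappa s^2$ about $0$. Thus each form of norm at most $C$ is a nonnegative combination of the $v_y$ with moderate coefficients. Applying this to an orthonormal basis gives the $\pi_y$. Applying it to $-\sum_yv_y$ gives (4.9).

In the two remaining cases, $x$ is the root of a state $j=(z,\omega)$. The paths of the edges leaving $j$ start at $p_j$, so $Q_j$ contains slots $y_1,\dots,y_n$ of the states $(z,\omega_i)$. By (4.5),

$$\big|t^{-5}v_{y_i}-(\omega_i-\omega)\cdot J_z\big|_z\le t^{18}.$$

By Lemma 3.5, the $v_{y_i}$ form a basis, and its coordinate functions $\pi_{y_i}$ have moderate norms. Set $\pi_y=0$ for the other $y$. Lemma 3.5(b) shows that

$$\pi_{y_i}(\zeta)\ge1\ \text{ for all }i,\qquad\text{whenever }\ \zeta(P_j)\ge t^5\max(1,|\zeta|_z). \tag{4.10}$$

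Note also that all of $Q_j$ lies within $2t^5$ of $\hat x_j$.

*The node $x$ is a root and (4.3) holds.* Let $y_0$ be a corner node of $Q_j$. Then $|v_{y_0}|_z\le C$ and

$$-v_{y_0}(P_j)=-t^5-P_j(y_0)\ge t^4/8 .$$

By (4.10), there is a linear relation among $v_{y_0},\dots,v_{y_n}$ whose coefficients are moderate and at least $1$. Add a large moderate multiple of it to the relation

$$\sum_yv_y-\sum_i\pi_{y_i}\Big(\sum_yv_y\Big)v_{y_i}=0.$$

This gives (4.9).

*The node $x$ is a root and (4.2) holds.* For $a\in\mathcal S_\Lambda$ we have $\zeta_a(P_j)\ge t/2$ and $|\zeta_a|_z\le C/t$. Hence $\pi_{y_i}(\zeta_a)\ge1$ by (4.10). Define

$$\mu_y(a)=\pi_y(\zeta_a)+\tau\operatorname{tr}a\,\Big(1-\pi_y\Big(\sum_{y'}v_{y'}\Big)\Big).$$

Then (4.8) holds. If $\tau$ is a sufficiently high power of $t$, we have $\mu_y(a)\ge\tau$ on $\mathcal S_\Lambda$ for all $y\in N(x)$. □

### 4.5. Conclusion

We return to the original unit of length, keeping the numerical coefficients just constructed. Write $\pi_y[b]$ for the value of $\pi_y$ on the form $P\mapsto b\cdot\nabla P(x)$ of the scaled problem. For a grid function $u$, put $U=Ku$. We define the operators by requiring, for all symmetric $a$ and all $b$,

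$$a:D_h^2u(x)=\ell^{-2}\sum_{y\in N(x)}\mu_y(a)\,\big(U(y)-U(x)\big),$$

$$b\cdot D_hu(x)=\ell^{-1}\sum_{y\in N(x)}\pi_y[b]\,\big(U(y)-U(x)\big).$$

They have radius $5r+r=R$, and they are exact on $\mathcal P$ by (4.8). Since $\ell\ge h$, the quantities $h\|D_h\|$ and $h^2\|D_h^2\|$ are moderate.

Let $X=K^{-1}$ and $M=BX$. The matrix $X$ is stochastic, and its row $x$ is supported in $N(x)\cup\{x\}$. At an interior node we therefore have

$$MU(x)=c\,U(x)-\sum_{y\in N(x)}\Big(\ell^{-2}\mu_y(a)-\ell^{-1}\pi_y[b]-cX_{xy}\Big)\big(U(y)-U(x)\big).$$

By Lemma 4.3, the coefficients in large parentheses are positive for all admissible $(a,b,c)$, provided $h$ is below a fixed power of $t$. The boundary rows of $M$ are identity rows. So $M$ has nonpositive off-diagonal entries.

It remains to find a barrier. Let $\vartheta=1+\max|b|\le2\Lambda$, and set

$$E(x)=\exp\big(\vartheta\,(x_1-\min_{\overline\Omega}x_1)\big),\qquad\varphi=1+e^{\vartheta\operatorname{diam}\Omega}-E .$$

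On $\overline\Omega$ we have $1\le\varphi\le e^{\vartheta\operatorname{diam}\Omega}$. At interior nodes,

$$-a:D^2\varphi+b\cdot\nabla\varphi+c\varphi\ge E\ge1.$$

When $\vartheta Rh\le1$, the truncation error at $x$ is at most $hE(x)$ times a moderate factor. Hence $B\varphi\ge\frac12$ at all nodes, again for $h$ below a fixed power of $t$.

For a large constant $A$, the vector $V=K\varphi+A$ is positive, and $MV=B(\varphi+A)\ge\frac12$. Thus $M$ is a nonsingular M-matrix, and

$$B^{-1}=XM^{-1}\ge0,\qquad B^{-1}1\le2\varphi .$$

All the restrictions on $h$ and all the bounds on norms are satisfied with $H=t^{-j}$ for a large $j=j(d,q)$. Since $t=\Lambda^{-k_0}/C_2$, this $H$ has the form $C_0\Lambda^k$. Theorem 3.1 is proved. □

## 5. Some applications

Let $F$ and $g$ in (1.1) be continuous, with $x\in\overline\Omega$. We say that $F$ has *coefficients in* a set $\mathcal C$ if, for every $x$ and every pair of arguments, there is $(a,b,c)\in\mathcal C$ such that

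$$F(x,v,p,Y)-F(x,v',p',Y')=-a:(Y-Y')+b\cdot(p-p')+c\,(v-v'). \tag{5.1}$$

This holds for Bellman and Isaacs operators whose coefficients lie in a compact convex set $\mathcal C$. Indeed, the left side then lies between the extreme values of the right side over $\mathcal C$. We refer to [8] for viscosity solutions.

### 5.1. Uniformly elliptic equations

Assume that $F$ has $\Lambda$-admissible coefficients. Up to a positive factor, this is the usual assumption that $F$ is uniformly elliptic, Lipschitz in $(v,p,Y)$, and nondecreasing in $v$. With the operators of Theorem 3.1, set

$$F_h[u]=F(x,u,D_hu,D_h^2u)\ \text{ on }\Omega_h,\qquad F_h[u]=u-g\ \text{ on }\Gamma_h. \tag{5.2}$$

**Theorem 5.1.** *Assume that $F$ has $\Lambda$-admissible coefficients and that $h\le1/H$.*

(i) *If $F_h[u]\le F_h[v]$, then $u\le v$. The equation $F_h[u_h]=0$ has a unique solution.*

(ii) *If (1.1) has a solution $u$ that extends to a function in $C^{j,\sigma}(\mathbb R^d)$, with $2\le j\le q$ and $0<\sigma\le1$, then $\|u_h-u\|=O(h^{j+\sigma-2})$.*

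(iii) *Suppose that any bounded semicontinuous viscosity subsolution and supersolution that are ordered on $\partial\Omega$ are ordered in $\Omega$. Then (1.1) has a continuous viscosity solution $u$, and $\|u_h-u\|\to0$.*

*Proof.* By (5.1), for any grid functions $u,v$ there is a matrix $B$ of the form (2.1), with admissible coefficients, such that

$$F_h[u]-F_h[v]=B(u-v)=M(Ku-Kv). \tag{5.3}$$

This gives the comparison principle, and also

$$\|u-v\|\le C_\Lambda\|F_h[u]-F_h[v]\|. \tag{5.4}$$

Thus the continuous map $F_h$ is injective with closed range. By invariance of domain its range is also open, so $F_h$ is onto. This proves (i). Assertion (ii) follows from (5.4) and (3.1).

For (iii), we apply the argument of [1] to $U_h=Ku_h$, with test functions $K\varphi$. The $U_h$ are bounded, by (5.4) and $\|K\|\le H$. For smooth $\varphi$, we have $\|K\varphi-\varphi\|\le C_\varphi Hh\to0$. Let $\overline u$ and $\underline u$ be the upper and lower half-relaxed limits of $U_h$.

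Suppose that $\overline u-\varphi$ has a strict maximum over $\overline\Omega$, equal to $0$, at $x_0$. Along a sequence $h\to0$, the function $U_h-K\varphi$ attains its maximum $\tau_h\to0$ at nodes $x_h\to x_0$.

The vector $U_h-K(\varphi+\tau_h)$ is nonpositive and vanishes at $x_h$. By (5.3) and the signs of the entries of $M$,

$$F_h[\varphi+\tau_h](x_h)\le0 .$$

In the limit, either $F(x_0,\varphi,\nabla\varphi,D^2\varphi)\le0$, or $x_0\in\partial\Omega$ and $\overline u(x_0)\le g(x_0)$. So $\overline u$ is a subsolution, with the boundary condition in the viscosity sense. In the same way, $\underline u$ is a supersolution.

Now fix $x_0\in\partial\Omega$ and $\eta>0$. Take an exterior ball, with center $y_0$ and radius $\rho$, that touches $\overline\Omega$ only at $x_0$. Set

$$\psi=g(x_0)+\eta+A\big(\rho^{-\vartheta}-|x-y_0|^{-\vartheta}\big).$$

Choosing first $\vartheta$ and then $A$ large, we get $\psi\ge g$ on $\partial\Omega$ and $F(x,\psi,\nabla\psi,D^2\psi)\ge1$ on $\overline\Omega$. For small $h$, it follows that $F_h[\psi]\ge0$. Since $M^{-1}\ge0$, (5.3) gives $U_h\le K\psi$. Hence $\overline u(x_0)\le g(x_0)+\eta$.

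Together with the symmetric argument, this shows $\overline u\le g\le\underline u$ on $\partial\Omega$. The comparison assumption gives $\overline u=\underline u$, so $U_h$ converges uniformly to a continuous solution. Finally, $u_h=K^{-1}U_h$ is a local average of $U_h$ and has the same limit. □

### 5.2. Degenerate equations

Since $R$ does not depend on $\Lambda$, we can let $\Lambda$ grow as $h\to0$ without changing the stencil. Set $\theta=1/(4k)$ and use the operators of Theorem 3.1 with $\Lambda=h^{-2\theta}$. Then $H=C_0h^{-1/2}$, so the condition $h\le1/H$ holds for small $h$. These operators do not depend on the equation. We replace the interior part of (5.2) by

$$F_h[u]=F(x,u,D_hu,D_h^2u)-h^\theta\operatorname{tr}D_h^2u. \tag{5.5}$$

**Theorem 5.2.** *Assume that the coefficients of $F$ satisfy $0\le a\le LI$, $|b|\le L$, and $0<c_0\le c\le L$. For small $h$, the scheme (5.5) has the following properties.*

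(i) *It has radius $R$, satisfies the comparison principle, and has a unique solution $u_h$.*

(ii) *Its truncation error is $O(h^\theta)$ on $C^{2,1}(\mathbb R^d)$. If (1.1) has a solution $u$ in this class, then $\|u_h-u\|=O(h^\theta)$.*

(iii) *Suppose that (1.1) satisfies the strong comparison principle: with the boundary condition taken in the viscosity sense, every bounded upper semicontinuous subsolution lies below every bounded lower semicontinuous supersolution on $\overline\Omega$. Then $u_h$ converges uniformly to the viscosity solution.*

*Proof.* The difference $F_h[u]-F_h[v]$ has the form $B(u-v)$, with coefficients $(a+h^\theta I,b,c)$. After division by $h^\theta$, these coefficients are $h^{-2\theta}$-admissible for small $h$. Positive scaling of rows preserves monotone matrices and M-matrices. So (5.3) holds, with $B$ monotone and $M$ a nonsingular M-matrix.

Since $M1=B1\ge\min(1,c_0)$, both inverses have norm at most $1/\min(1,c_0)$. Assertion (i) follows as before. By (3.1), the truncation error is $O(h^{1/2}+h^\theta)$, which gives (ii).

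Taking $v=0$ in (5.3) shows that $U_h=Ku_h$ is bounded. Also $\|K\varphi-\varphi\|=O(h^{1/2})$ for smooth $\varphi$. As in the proof of Theorem 5.1, the half-relaxed limits of $U_h$ are a subsolution and a supersolution. The strong comparison principle makes them equal, and the convergence of $u_h=K^{-1}U_h$ follows. □

### 5.3. Howard's algorithm

Let $\mathcal A$ and $\mathcal B$ be compact metric spaces, and consider

$$F(x,v,p,Y)=\max_{\beta\in\mathcal B}\min_{\alpha\in\mathcal A}\big(-a^{\alpha\beta}(x):Y+b^{\alpha\beta}(x)\cdot p+c^{\alpha\beta}(x)v-f^{\alpha\beta}(x)\big),$$

with data continuous in $(x,\alpha,\beta)$.

**Corollary 5.3.** *Suppose that all the triples $(a^{\alpha\beta},b^{\alpha\beta},c^{\alpha\beta})$ satisfy the bounds of Theorem 5.1, or that they all satisfy those of Theorem 5.2. Use the corresponding scheme, with $h$ as in that theorem. Then the nested policy iteration Ho-3 of [5] converges to $u_h$ from any initial policy. If $\mathcal B$ is a single point, Howard's algorithm converges monotonically from any initial policy, and it either terminates or converges superlinearly.*

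*Proof.* Each row of a policy matrix depends continuously on the controls at its own node, and on no other control. By Theorem 3.1, every policy matrix is monotone. These are the hypotheses under which [5, Theorems 2.1, 3.4, and 5.2] give the stated conclusions. □

The number of nonzero entries in each row of these linear systems is bounded in terms of $d$ and $q$ alone. Because the scheme is linear in the coefficients, the policy improvement step is the same pointwise optimization as in the differential equation, evaluated at $(u,D_hu,D_h^2u)$.

## Appendix A. Proof of Lemma 3.3

In $\{1,\dots,m-2\}^d$, choose three disjoint sets: the set $E=\{1,\dots,q+1\}^d$, a set $E'$ in bijection with $E$ by a map $\xi\mapsto\xi'$, and $S$ slots. Let $\mathcal Iu$ be the multilinear interpolant of the values of $u$ at the corners of the cube. For a parameter $A>0$ and $\xi\in E$, define

$$U(\xi)=u(\xi)+A\big(u(\xi)-\mathcal Iu(\xi)\big),\qquad U(\xi')=2u(\xi')-U(\xi). \tag{A.1}$$

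At all other nodes that are not slots, set $U=u$. The rows (A.1) have means $\xi$ and $2\xi'-\xi$. This gives (c) and (d).

Let $Z$ consist of $E$, $E'$, and the corners. For $y\in Z$, let $\sigma_y$ be the pseudo-point of row $y$. We claim that, for $A$ large and for each slot $w$, the pseudo-point $\delta_w$ is interior to the convex hull of the $\sigma_y$ in the affine space of pseudo-points.

Suppose not. Then, for some slot $w$ and a sequence $A_i\to\infty$, there are $P_i\in\mathcal P$ with $P_i(w)=0$, $|J_wP_i|=1$, and $\sigma_y(P_i)\ge0$ for all $y\in Z$. By (A.1),

$$-P_i(\xi)\le A_i\,(P_i-\mathcal IP_i)(\xi)\le2P_i(\xi')-P_i(\xi).$$

A limit $P$ of the $P_i$ therefore agrees with $\mathcal IP$ on $E$. The difference has degree at most $q$ in each variable, so $P=\mathcal IP$. Now $P$ is multilinear, nonnegative at the corners, and zero at the interior point $w$. Hence $P=0$, which contradicts $|J_wP|=1$.

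Fix such an $A$. By the claim, for any $\lambda_w$ we can write

$$\lambda_w-\delta_w=\sum_{y\in Z}k_{wy}(\delta_w-\sigma_y),\qquad k_{wy}\ge0,\qquad\sum_yk_{wy}\le C|\lambda_w-\delta_w|_w .$$

Define

$$U(w)=u(w)+\sum_{y\in Z}k_{wy}\big(u(w)-U(y)\big), \tag{A.2}$$

and set $Ku=U$. This gives (b) and the bound in (a). Finally, $\mathcal Iu=\mathcal IU$. Solving (A.1) and (A.2) for $u$ thus expresses each value of $u$ as a convex combination of values of $U$. So $K$ is invertible and $K^{-1}$ is stochastic. □

## Appendix B. Proof of Lemma 3.4

Call $t\in(0,\frac12]$ *good* for $\Lambda$ if the stated alternative holds for all $\nu$ and $P$. A good value stays good when $t$ or $\Lambda$ is decreased.

We first show that every $\Lambda$ has a good value. Otherwise, take counterexamples with $t\to0$ and pass to a limit $(\nu,P)$. We have $P(0)=0$, $|J_0P|=1$, and $\nu\cdot\nabla P(0)\le0$. On the open ball $\{|x-\nu|<1\}$,

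$$P\ge0,\qquad\min_{a\in\mathcal S_\Lambda}a:D^2P\le0 .$$

Choose a minimizer $a(x)$ at each point. Then $P$ is a nonnegative, nonconstant classical supersolution of a uniformly elliptic linear equation. The strong maximum principle and Hopf's lemma [12, Theorem 3.5 and Lemma 3.4] need no regularity of the coefficients. They give $P>0$ in the ball and $\nu\cdot\nabla P(0)>0$, a contradiction.

Let $t^*(\Lambda)>0$ be the supremum of the good values. Goodness is expressed by a first order formula with polynomial inequalities. By the Tarski–Seidenberg theorem, $1/t^*$ is a semialgebraic function of $\Lambda$. Such a function is bounded by a power of $\Lambda$ near infinity [4, sections 2.2 and 2.6]. Since $1/t^*$ is also nondecreasing, we get $1/t^*(\Lambda)<C\Lambda^{k_0}$ for all $\Lambda\ge1$. □

## References

[1] G. Barles and P. E. Souganidis, *Convergence of approximation schemes for fully nonlinear second order equations*, Asymptot. Anal., 4 (1991), pp. 271–283.

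[2] A. Basti and F. Camilli, *Convergence of nonmonotone schemes to viscosity solutions via local comparison*, arXiv:2611.29522, 2026.

[3] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, SIAM, Philadelphia, 1994.

[4] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[5] O. Bokanowski, S. Maroso, and H. Zidani, *Some convergence results for Howard's algorithm*, SIAM J. Numer. Anal., 47 (2009), pp. 3001–3026.

[6] J. F. Bonnans and H. Zidani, *Consistency of generalized finite difference schemes for the stochastic HJB equation*, SIAM J. Numer. Anal., 41 (2003), pp. 1008–1021.

[7] J. H. Bramble and B. E. Hubbard, *New monotone type approximations for elliptic problems*, Math. Comp., 18 (1964), pp. 349–367.

[8] M. G. Crandall, H. Ishii, and P.-L. Lions, *User's guide to viscosity solutions of second order partial differential equations*, Bull. Amer. Math. Soc., 27 (1992), pp. 1–67.

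[9] K. Debrabant and E. R. Jakobsen, *Semi-Lagrangian schemes for linear and fully non-linear diffusion equations*, Math. Comp., 82 (2013), pp. 1433–1462.

[10] X. Feng and T. Lewis, *A narrow-stencil finite difference method for approximating viscosity solutions of fully nonlinear elliptic partial differential equations with applications to Hamilton–Jacobi–Bellman equations*, arXiv:1907.10204, 2019.

[11] B. D. Froese and A. M. Oberman, *Convergent filtered schemes for the Monge–Ampère partial differential equation*, SIAM J. Numer. Anal., 51 (2013), pp. 423–444.

[12] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, Berlin, 1983.

[13] W. Guo, J. Zhang, and J. Zhuo, *A monotone scheme for high-dimensional fully nonlinear PDEs*, arXiv:1212.0466, 2012.

[14] M. Kocan, *Approximation of viscosity solutions of elliptic partial differential equations on minimal grids*, Numer. Math., 72 (1995), pp. 73–92.

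[15] H.-J. Kuo and N. S. Trudinger, *Discrete methods for fully nonlinear elliptic equations*, SIAM J. Numer. Anal., 29 (1992), pp. 123–135.

[16] H. Li and X. Zhang, *On the monotonicity and discrete maximum principle of the finite difference implementation of $C^0$-$Q^2$ finite element method*, Numer. Math., 145 (2020), pp. 437–472.

[17] J. Lorenz, *Zur Inversmonotonie diskreter Probleme*, Numer. Math., 27 (1977), pp. 227–238.

[18] O. L. Mangasarian, *Linear complementarity problems solvable by a single linear program*, Math. Program., 10 (1976), pp. 263–270.

[19] T. S. Motzkin and W. Wasow, *On the approximation of linear elliptic differential equations by difference equations with positive coefficients*, J. Math. and Phys., 31 (1953), pp. 253–259.

[20] A. M. Oberman, *Convergent difference schemes for degenerate elliptic and parabolic equations: Hamilton–Jacobi equations and free boundary problems*, SIAM J. Numer. Anal., 44 (2006), pp. 879–895.

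[21] I. Smears and E. Süli, *Discontinuous Galerkin finite element approximation of Hamilton–Jacobi–Bellman equations with Cordes coefficients*, SIAM J. Numer. Anal., 52 (2014), pp. 993–1016.

[22] M. Xu, B. Wu, and L. Zhang, *Hessian-recovery-based $C^0$ finite element methods for non-divergence form elliptic equations*, arXiv:2606.03276, 2026.
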